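# Uniqueness and non-uniqueness of constant-in-time inputs for neural field equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amari-type equations model the cortical activity evoked by a sustained stimulus. Recent work designs constant-in-time inputs that produce a prescribed activity at a prescribed time. This article asks whether that activity, together with the initial state, determines the input. For non-decreasing Lipschitz transfer functions, we prove that it does, at every time horizon, up to and including the $L^1$ stability threshold of the coupling. The input then exists for every target and is given by a convergent iteration. For even, sufficiently decaying kernels that are positive at the origin, we show that the first ambiguity depends on inhibition. If the kernel is nonnegative, uniqueness of bounded inputs is lost exactly at the instability threshold. If the kernel takes a negative value, it is lost strictly earlier: for the piecewise linear saturation and nearby sigmoids, two distinct spatially periodic inputs drive the resting field to the same state. For kernels of Turing type, the same occurs with the logistic function from a suitable initial state. For standard Mexican hat kernels, this happens while the dynamics is still a strict contraction in mean square.

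**Key words.** Neural field equations, constant-in-time inputs, identifiability, metamers, lateral inhibition, Leray–Schauder degree.

**MSC codes.** 93C20, 92C20, 93B30, 45K05, 47H11.

## 1. Introduction

The Amari equation [1] describes the mean potential $a$ of a sheet of neurons exposed to a sustained stimulus $I$:

$$
\partial_t a(t,x)+\alpha a(t,x)-\mu\int_{\mathbb R^d}\omega(x-y)f(a(t,y))\,dy=I(x),\qquad a(0,\cdot)=a_0. \tag{NF}
$$

The decay rate $\alpha$ and the coupling $\mu$ are positive, $\omega$ is the connectivity kernel, and $f$ is the transfer function, of slope at most one. The flow is a contraction in every $L^p$ when $\mu<\mu_0:=\alpha/\|\omega\|_1$, and in $L^2$ when $\mu<\mu_1:=\alpha/\|\widehat\omega\|_\infty$.

Tamekue, Prandi and Chitour [13] studied how to steer (NF) between two states in small time with a constant-in-time input. Tamekue and Ching [12] gave explicit approximate inputs (see [11] for finite networks). They also constructed an exact input when $\mu<\mu_0/2$, or when $\mu\ge\mu_0$ and the horizon is short. Stabilization by time-dependent inputs on thick sets was treated later in [3].

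In [12, Section 5], a synthesized input is regarded as predicting a visual illusion if it matches the stimulus used in the experiment. This test raises a question that, to our knowledge, has not been studied.

> *Can two different constant-in-time inputs, applied to the same initial state, produce exactly the same activity at time $T$?*

Borrowing a term from vision science [6], we call such inputs *metamers*. For even kernels, there are three reasons to expect none.

- A stationary state determines its input, which is $\alpha a-\mu\,\omega*f(a)$.
- For $f(s)=s$, the input acts on the final state through the positive multiplier $\int_0^Te^{(\mu\widehat\omega-\alpha)t}dt$, whatever $\mu$ and $T$ are.
- The drift linearized at any state has real spectrum in $L^2$, so the resonances $2\pi ij/T$, $j\neq0$, considered in [12] cannot occur.

Metamers nevertheless exist, and inhibition decides whether they precede the instability threshold $\mu_s:=\alpha/\max\widehat\omega$. Under Assumptions 1.2 below, we prove the following.

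1. There are no metamers if $\mu\le\mu_0$ or $\mu<2(\sqrt2-1)\mu_1$.
2. Let $\omega$ be even with $\omega(0)>0$, and let $f$ be the piecewise linear saturation. Bounded periodic metamers from $a_0=0$ exist for every $\mu>\mu_s$. They exist for some $\mu<\mu_s$ **if and only if $\omega$ takes a negative value**.
3. For the same kernels and every smooth sigmoid with a nondegenerate point of maximal slope one, periodic metamers from a suitable initial state exist for every $\mu>\mu_s$. They also exist for some $\mu<\mu_s$ if $\omega$ is of Turing type, that is, $\widehat\omega(0)<\max\widehat\omega$.

The closest earlier uniqueness result is a by-product of the contraction in [12, Theorem 2.4], whose range we enlarge. Our question is also a nonlinear analogue of the parabolic inverse source problem with final data. There, uniqueness holds under sign and monotonicity conditions [7, 9] and can fail in general [8]. Such linear counterexamples are free to choose their coefficients, whereas here the coefficient $f'(a)$ must be generated by a trajectory of (NF).

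Several tools are classical. Our iteration is a damped form of Samoilenko's scheme [10], estimated with Dobrushin's oscillation coefficient [5]. One existence proof uses monotone splitting as in [16]. Degree theory was applied to stationary neural fields in [14]. Our fine-scale constructions follow the idea of relaxed controls [15], and the sign reversal behind the metamers is an instance of a geometric phase [2].

Section 2 states the results, and Section 3 applies them to the models simulated in [12]. Section 4 treats the activity-based equation and lists open cases. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

**Notation 1.1.** We write $Wu=\omega*u$ and $\widehat\omega(\xi)=\int\omega(x)e^{-2\pi i\langle x,\xi\rangle}dx$. Inputs are always constant in time, and $a_I$ is the solution of (NF) with input $I$. The oscillation in time is $\operatorname{osc}h=\max_{[0,T]}h-\min_{[0,T]}h$, taken at each point of space. Bounded functions are identified with multiplication operators. We set $\operatorname{sat}(s)=\max(-1,\min(s,1))$.

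**Assumptions 1.2.** The function $f$ is *admissible*: it is non-decreasing and $1$-Lipschitz, and $f(0)=0$. The kernel $\omega\not\equiv0$ is continuous and satisfies $|\omega(x)|\le C(1+|x|)^{-2d-1}$.

We call $f$ a *regular sigmoid* if, in addition, $f\in C^3$, both $f$ and $f''$ are bounded, and $f'(s_0)=1$, $f'''(s_0)<0$ for some $s_0$. Examples are $\tanh$ and the normalized shifted logistic functions.

If $\omega$ is even and $\omega(0)>0$, then $m:=\max\widehat\omega>0$ by Fourier inversion, and $\mu_0\le\mu_1\le\mu_s=\alpha/m$. The three thresholds coincide when $\omega\ge0$.

## 2. Main results

Section 2.1 gives conditions for uniqueness, Section 2.2 shows where uniqueness fails, and Section 2.3 describes the mechanism.

**Definition 2.1 (Metamers).** Two distinct inputs $I,J\in L^\infty(\mathbb R^d)$ are *metamers* from $a_0\in L^\infty(\mathbb R^d)$ at horizon $T>0$ if $a_I(T)=a_J(T)$.

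We first eliminate the input from the steering problem. For a function $g$ on $[0,T]$, let

$$
\phi(t)=\int_0^te^{-\alpha s}ds,\qquad Vg(t)=\int_0^te^{-\alpha(t-s)}g(s)\,ds,\qquad [g]=\frac{Vg(T)}{\phi(T)},\qquad \mathcal Bg=Vg-\phi\,[g].
$$

Thus $[g]$ is a weighted time average. The pair $(h,c)=(\mathcal Bg,[g])$ is the only solution of

$$
\dot h+\alpha h=g-c,\qquad h(0)=h(T)=0,\qquad c\text{ constant in time}. \tag{2.1}
$$

Given a target $a_1$, put $\ell(t)=a_0+\phi(t)(a_1-a_0)/\phi(T)$. Since $\dot\phi+\alpha\phi=1$, the inputs steering $a_0$ to $a_1$ correspond bijectively to the solutions of

$$
a=\ell+\mu\,\mathcal BWf(a), \tag{2.2}
$$

through the formula

$$
I=\alpha a_0+\frac{a_1-a_0}{\phi(T)}-\mu\,[Wf(a)]. \tag{2.3}
$$

### 2.1. Uniqueness of the input

The first result needs only $\omega\in L^1(\mathbb R^d)$. It is proved in Section A.1.

**Theorem 2.2.** *Let $p\in[1,\infty]$ and assume that*

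$$
\vartheta:=\frac{\mu}{\mu_0}\tanh\frac{\alpha T}{4}<1, \tag{2.4}
$$

*which holds for every $T>0$ when $\mu\le\mu_0$. For all $a_0,a_1\in L^p(\mathbb R^d)$, exactly one input in $L^p(\mathbb R^d)$ steers $a_0$ to $a_1$ in time $T$. The iterates of (2.2) started at $\ell$, and the inputs obtained from them by (2.3), converge with error $O(\vartheta^n)$. For any $I,J\in L^p(\mathbb R^d)$ and the same initial state,*

$$
\|I-J\|_p\le\Big(\frac1{\phi(T)}+\frac{\mu\|\omega\|_1}{1-\vartheta}\Big)\|a_I(T)-a_J(T)\|_p. \tag{2.5}
$$

**Remark 2.3.** Condition (2.4) contains both cases of [12, Theorem 2.4] and covers the intermediate range $\mu_0/2\le\mu<\mu_0$. Indeed, for $\mu\ge\mu_0$ the contraction constant found there is at least $\mu\|\omega\|_1T/2\ge2\vartheta$. At $\mu=\mu_0$, that theorem requires $\alpha T<1.59\ldots$, while (2.4) allows every $T$.

For kernels with inhibition, $\mu_1$ can be much larger than $\mu_0$. The next result, proved in Section A.2, improves the all-horizon range $\mu<\mu_1/2$ of [12, Remark 2.5].

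**Theorem 2.4.** *Let $\mu<2(\sqrt2-1)\mu_1$, $T>0$, $p\in[1,\infty]$ and $a_0,a_1\in L^p(\mathbb R^d)$. At most one input in $L^p(\mathbb R^d)$ steers $a_0$ to $a_1$ in time $T$. If $p=2$, exactly one does.*

### 2.2. Existence of metamers

The first construction starts from rest. It is completed in Section A.6.

**Theorem 2.5.** *Let $\omega$ be even with $\omega(0)>0$, and let $f=\operatorname{sat}$ and $a_0=0$.*

1. *If $\mu>\mu_s$, there are periodic metamers at every sufficiently large horizon.*
2. *If $\omega$ takes a negative value, there are $T,\varepsilon>0$ such that periodic metamers exist at horizon $T$ for every $\mu\in(\mu_s-\varepsilon,\mu_s]$.*

*For each of these pairs $(\mu,T)$, the conclusion holds for every admissible $f$ sufficiently close to $\operatorname{sat}$ in the uniform norm.*

If the initial state may be chosen, closeness to $\operatorname{sat}$ is unnecessary. The following is proved in Section A.7.

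**Theorem 2.6.** *Let $\omega$ be even with $\omega(0)>0$, and let $f$ be a regular sigmoid.*

1. *If $\mu>\mu_s$, then at every sufficiently large horizon there are periodic metamers from some smooth periodic initial state.*
2. *If $\widehat\omega(0)<m$, there are $T,\varepsilon>0$ and a smooth periodic $a_0$ such that periodic metamers from $a_0$ exist at horizon $T$ for every $\mu\in(\mu_s-\varepsilon,\mu_s]$.*

**Corollary 2.7.** *Let $\omega$ be even with $\omega(0)>0$. The following are equivalent.*

1. *$\omega\ge0$.*
2. *For every admissible $f$ and every $\mu<\mu_s$, there are no metamers.*
3. *For $f=\operatorname{sat}$ and every $\mu<\mu_s$, there are no metamers from $a_0=0$.*

*When $\omega\ge0$ and $f$ is $\operatorname{sat}$ or a regular sigmoid, metamers exist for some $a_0$ and $T$ if and only if $\mu>\mu_0$.*

*Proof.* If $\omega\ge0$, then $\mu_s=\mu_0$. Theorem 2.2 with $p=\infty$ therefore gives $1\Rightarrow2$ and the last "only if". The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ is Theorem 2.5(2). The last "if" follows from Theorems 2.5(1) and 2.6(1). ∎

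### 2.3. Reversing gains

Here $\omega$ is even and $\omega(0)>0$. Along a trajectory, the first-order response $h$ to an input perturbation $J$ solves

$$
\dot h=-\alpha h+\mu W(Dh)+J,\qquad h(0)=0,
$$

where $D=f'(a)$ is the *gain*. Our gains act in three stages. A long critical stage accumulates a large response. A second stage reverses its sign. In the last stage, the reversed response outweighs the fresh response to $J$. The endpoint map then reverses orientation, and this forces a second preimage.

We work on a torus $\mathbb T$ of one of two kinds: $\mathbb R^d/L\mathbb Z^d$ in some orthonormal frame, or the circle $\mathbb R/2\pi\mathbb Z$ of the phase $y=2\pi\langle\xi_0,x\rangle$, with $\xi_0\ne0$. Functions on $\mathbb T$ are periodic functions on $\mathbb R^d$. On them, $W$ is the convolution with an even continuous function $\varpi$, obtained by periodizing $\omega$ (after integration along $\xi_0^\perp$ in the second case). The eigenvalues of $W$ are $\widehat\omega(\xi)$, with $\xi\in L^{-1}\mathbb Z^d$ or $\xi\in\mathbb Z\xi_0$ respectively.

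Let $Q=[0,T]\times\mathbb T$. By the Arzelà–Ascoli theorem, $VW$ and $\mathcal BW$ are compact from $L^2(Q)$ to $C(Q)$. The Leray–Schauder index is recalled in Appendix B.

**Definition 2.8.** A gain $D\in L^\infty(Q)$ is *reversing* if $\mathrm{Id}-\mu\mathcal BWD$ is invertible on $L^2(Q)$ and has index $-1$.

The next three propositions are proved in Sections A.3–A.5.

**Proposition 2.9.** *Let $f$ be bounded. Let $a_n$ be solutions of (NF) on $Q$ with initial states and inputs in $L^\infty(\mathbb T)$, such that $f'(a_n)$ exists almost everywhere and converges weak-$*$ to a reversing gain. For each large $n$, at least two inputs in $L^\infty(\mathbb T)$ steer $a_n(0)$ to $a_n(T)$. This persists under small changes of $\mu$, of the admissible function $f$ in the uniform norm, and of the two bounded states in the $L^2(\mathbb T)$ norm.*

Inhibition provides a reversing gain at the threshold itself.

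**Proposition 2.10.** *If $\omega$ takes a negative value and $\mu=\mu_s$, there are a torus, a horizon and a reversing gain $D:Q\to[0,1]$ that is non-increasing in time.*

A second family of reversing gains slowly shifts the phase of a grating. Let $\mathcal E=\operatorname{span}(\cos y,\sin y)$.

**Proposition 2.11.** *Assume that $\mu>\mu_s$, or that $\mu=\mu_s$ and $\widehat\omega(0)<m$. There is $\xi_0\neq0$ with $\theta_0:=\alpha/(\mu\widehat\omega(\xi_0))\in(0,1]$ for which the following holds on the associated circle. There are $w\in C^\infty([0,1];\mathcal E)$ and a bounded function $v^\uparrow\ge0$ on $[0,1]\times\mathbb T$, non-decreasing in time, such that*

$$
D_T(t,y)=\theta_0\Big(1-\frac{v_T(t/T,y)}{\alpha T}\Big) \tag{2.6}
$$

*is reversing for all large $T$, whenever $v_T$ converges uniformly to $w^2$ or to $v^\uparrow$ as $T\to\infty$.*

## 3. The thresholds in practice

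Three models are simulated in [12, Section 6]. All use a shifted logistic function, which is a regular sigmoid once its maximal slope $1/4$ is absorbed into $\mu$.

The first has a wizard hat kernel with $\omega(0)>0$, $\max\widehat\omega=5$ and $\min\widehat\omega=\widehat\omega(0)=-1$. The other two have differences of Gaussians with
$$\widehat\omega(\xi)=e^{-|\xi|^2}-\kappa e^{-4|\xi|^2},\qquad\kappa\in\{0.95,\,0.85\}.$$
All three kernels are positive at the origin, take negative values, and satisfy $\widehat\omega(0)<m=\|\widehat\omega\|_\infty$. In particular, $\mu_s=\mu_1$.

For each model, let $\mu_*$ be the infimum of the couplings at which metamers exist. Theorems 2.4 and 2.6 give

$$
0.828\,\mu_1<2(\sqrt2-1)\,\mu_1\le\mu_*<\mu_1. \tag{3.1}
$$

The simulations use $\mu=0.625\,\mu_1$ and $\mu=0.75\,\mu_1$. Each of those steering problems therefore has exactly one exact solution in $L^2$, at every horizon.

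Just below $\mu_1$, the same models have metamers. In that regime $\|\mu Wf'(a)\|<\alpha$ at every state $a$, both on $L^2(\mathbb R^d)$ and on $L^2(\mathbb T)$. Thus the flow contracts strictly in these spaces, and all four spectral conditions of [12] hold there at every state and horizon. These conditions do not ensure that a periodic target has a single input.

## 4. Comments and perspectives

The method of Theorem 2.2 also applies to the activity-based equation

$$
\partial_ta=-\alpha a+\mu f(Wa+I), \tag{4.1}
$$

for which input synthesis was left open in [12, Section 4].

**Proposition 4.1.** *Let $f$ be strictly increasing, assume (2.4), and let $a_0,a_1\in L^\infty(\mathbb R^d)$. A bounded input steers (4.1) from $a_0$ to $a_1$ in time $T$ if and only if the essential range of*
$$\zeta:=\mu^{-1}\big(\alpha a_0+(a_1-a_0)/\phi(T)\big)$$
*is contained in $f(\mathbb R)$. This input is unique.*

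The proof is given at the end of Section A.1.

Three points remain open.

- Our metamers are periodic. We do not construct metamers in $L^p(\mathbb R^d)$ with $p<\infty$.
- The initial states in Theorem 2.6 are large and oscillate rapidly. We do not know whether the logistic function itself admits metamers from rest below $\mu_s$.
- The margin $\varepsilon$ is not explicit, and we do not claim that the constant $2(\sqrt2-1)$ is optimal.

## 5. Conclusion

For even excitatory kernels, the initial and final activity determine a sustained stimulus throughout the stable range, and for the kernels and sigmoids of Corollary 2.7 this range is optimal. With local excitation and the saturating transfer function, any amount of inhibition produces periodic metamers before stability is lost. Comparing a synthesized input with an experimental stimulus is therefore unambiguous in the ranges of Theorems 2.2 and 2.4. Closer to the instability, two different inputs can explain the same activity exactly.

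## Appendix A. Proofs of the main results

### A.1. Proofs of Theorem 2.2 and Proposition 4.1

We first show that every continuous $g:[0,T]\to\mathbb R$ satisfies

$$
\operatorname{osc}\mathcal Bg\le\alpha^{-1}\tanh(\alpha T/4)\operatorname{osc}g. \tag{A.1}
$$

Extend $g$ periodically. By (2.1), the function $h=\mathcal Bg$ is

$$
h(t)=\int_{t-T}^t\frac{e^{-\alpha(t-s)}}{1-e^{-\alpha T}}\,g(s)\,ds-\frac{[g]}\alpha .
$$

For $0<\sigma<T$, the difference $h(t)-h(t-\sigma)$ is thus the integral of $g$ over $(t-T,t)$ against a kernel of mean zero. This kernel is positive exactly on $(t-\sigma,t)$, where its mass is

$$
\frac{(1-e^{-\alpha\sigma})(1-e^{-\alpha(T-\sigma)})}{\alpha(1-e^{-\alpha T})}.
$$

The mass is largest at $\sigma=T/2$, where it equals $\alpha^{-1}\tanh(\alpha T/4)$. This proves (A.1).

Next, let $z,\tilde z$ be continuous real functions on $[0,T]$ that agree at some time. The range of $z-\tilde z$ is an interval containing $0$, and $f(z)-f(\tilde z)$ lies between $0$ and $z-\tilde z$. Hence

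$$
\operatorname{osc}\big(f(z)-f(\tilde z)\big)\le\operatorname{osc}(z-\tilde z). \tag{A.2}
$$

Let $X_p$ be the space of $h\in L^p(\mathbb R^d;C[0,T])$ that vanish at $t=0$ and $t=T$. It is complete for the norm $\|\operatorname{osc}h\|_p$, since $\max_t|h|\le\operatorname{osc}h\le2\max_t|h|$. Every trajectory from $a_0$ to $a_1$ lies in $\ell+X_p$, because $\max_t|a|\le|a_0|+\int_0^T|\dot a|\,dt$.

We have $\operatorname{osc}Wu\le|\omega|*\operatorname{osc}u$. By (A.1), (A.2) and Young's inequality, the map $h\mapsto\mu\mathcal BWf(\ell+h)$ is a $\vartheta$-contraction of $X_p$. This gives existence, uniqueness and convergence.

For (2.5), put $k=a_I-a_J$, which vanishes at $t=0$. Subtracting the two equations (2.2) gives
$$\|\operatorname{osc}k\|_p\le\|k(T)\|_p+\vartheta\|\operatorname{osc}k\|_p.$$
Since $|f(a_I)-f(a_J)|\le\operatorname{osc}k$, formula (2.3) yields (2.5). ∎

For Proposition 4.1, note that $I$ steers (4.1) from $a_0$ to $a_1$ along $a$ exactly when

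$$
a=\ell+\mu\mathcal Bf(Wa+I),\qquad[f(Wa+I)]=\zeta.
$$

The second equation shows that the range condition is necessary. Assume that it holds. For $h\in X_\infty$, the equation $[f(W(\ell+h)+I_h)]=\zeta$ has a unique solution $I_h(x)$ at almost every $x$. This solution is measurable, and it is bounded because $|I_h-f^{-1}(\zeta)|\le\|W(\ell+h)\|_\infty$.

For $h,\tilde h\in X_\infty$, the functions $W(\ell+h)+I_h$ and $W(\ell+\tilde h)+I_{\tilde h}$ agree at some time at almost every $x$. Otherwise, strict monotonicity would make the two averages differ. Hence (A.2) applies, and $h\mapsto\mu\mathcal Bf(W(\ell+h)+I_h)$ is a $\vartheta$-contraction of $X_\infty$. ∎

### A.2. Proof of Theorem 2.4

Let $r_*=2\sqrt2-2$ and $b=(2-\sqrt2)/4$, so that $4b+r_*=\sqrt2$ and $8b(1-b)=1$. Let $\mathbb E$ be the average on $[0,T]$ with density proportional to $e^{2b\alpha t}$. We claim that, for any bounded operator $W$ on a real Hilbert space $H$ and any $u\in L^2(0,T;H)$,

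$$
\mathbb E\langle u,\mu\mathcal BWu\rangle\le\frac{\mu\|W\|}{\alpha r_*}\,\mathbb E\|u\|^2. \tag{A.3}
$$

By homogeneity, assume $\mu\|W\|=\alpha r_*$. Put $h=\mu\mathcal BWu$ and

$$
X^2=\mathbb E\|h-\mathbb Eh\|^2,\qquad Y=\|\mathbb Eh\|,\qquad U^2=\mathbb E\|u-\mathbb Eu\|^2.
$$

Since $h(0)=h(T)=0$, integration by parts gives $\mathbb E\dot h=-2b\alpha\,\mathbb Eh$ and $\mathbb E\langle\dot h,h\rangle=-b\alpha(X^2+Y^2)$. Pairing (2.1) with $h-\mathbb Eh$ removes the constant $c$ and yields

$$
(1-b)X^2+bY^2\le r_*XU.
$$

It follows that $4bXU+bY^2\le\sqrt2\,XU-(1-b)X^2\le4bU^2$. Therefore

$$
\mathbb E\langle u,h\rangle\le XU+Y\|\mathbb Eu\|\le XU+\tfrac14Y^2+\|\mathbb Eu\|^2\le U^2+\|\mathbb Eu\|^2=\mathbb E\|u\|^2,
$$

which is (A.3).

*Uniqueness.* Let $a,\tilde a$ solve (2.2), and put $h=a-\tilde a$ and $u=f(a)-f(\tilde a)$. Then $h=\mu\mathcal BWu$ is bounded, because $\omega\in L^1\cap L^\infty$. So is $u$, and $u^2\le uh$ pointwise.

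Take $H=L^2(\rho^2dx)$ with $\rho(x)=(1+\eta|x|)^{-d}$. This space contains $L^\infty$. Since $|\rho(x)/\rho(x')-1|\le(1+\eta|x-x'|)^d-1$, Young's inequality gives

$$
\|W\|_{\mathscr L(H)}\le\|\widehat\omega\|_\infty+\int|\omega(x)|\big((1+\eta|x|)^d-1\big)\,dx.
$$

For small $\eta>0$, the constant in (A.3) is less than one. Hence $u=0$ and $h=0$.

*Existence for $p=2$.* Take $H=L^2(\mathbb R^d)$ and $M=\mu\mathcal BW$. For $\sigma\in(0,1)$, the map $s\mapsto(1-\sigma)f(s)+\sigma s$ is an increasing homeomorphism of $\mathbb R$ whose increments dominate those of $f$. The relation $f_\sigma((1-\sigma)f(s)+\sigma s)=f(s)$ therefore defines a $1$-Lipschitz function with $f_\sigma(0)=0$.

By (A.3), $\|\mathrm{Id}-\sigma(\mathrm{Id}-M)\|<1$ for small $\sigma$, in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$. Hence $u\mapsto f_\sigma((1-\sigma)u+\sigma(\ell+Mu))$ has a fixed point. By the definition of $f_\sigma$, it satisfies $u=f(\ell+Mu)$. Thus $a=\ell+Mu$ solves (2.2). ∎

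### A.3. Proof of Proposition 2.9

Let $D_n=f'(a_n)$, with weak-$*$ limit $D$. We claim that for large $n$, the operator $\mathrm{Id}-\mu\mathcal BWD'$ is injective for every $D'$ on the segment $[D,D_n]$.

Otherwise, along a subsequence, $h_n=\mu\mathcal BW(D_n'h_n)$ with $\|h_n\|_2=1$ and $D_n'\in[D,D_n]$. By compactness, a further subsequence converges uniformly to some $h\ne0$. Then $D_n'h_n\rightharpoonup Dh$, so $h=\mu\mathcal BW(Dh)$, a contradiction. By homotopy invariance, $D_n$ is reversing for large $n$.

Fix such an $n$, write $a=a_n$, and define $\ell$ from $a(0)$ and $a(T)$. The map $\mathcal K(h)=\mu\mathcal BWf(\ell+h)$ is continuous on $C(Q)$, and its range is precompact because $f$ is bounded. Hence $\mathrm{Id}-\mathcal K$ has degree $1$ on large balls.

At the fixed point $h_*=a-\ell$, dominated convergence gives

$$
\|f(a+k)-f(a)-f'(a)k\|_{L^2(Q)}=o(\|k\|_\infty).
$$

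Thus $\mathcal K$ is Fréchet differentiable at $h_*$, with derivative $\mu\mathcal BWD_n$. By property (c) of Appendix B, $\mathrm{Id}-\mu\mathcal BWD_n$ is invertible with index $-1$ on $C(Q)$ as well. So $\mathrm{Id}-\mathcal K$ has degree $-1$ on a small ball around $h_*$, and there is another fixed point outside that ball. Formula (2.3) gives two distinct bounded inputs.

The perturbations in the statement change $\mathcal K$ by a uniformly small amount, so they preserve both degrees. ∎

### A.4. Proof of Proposition 2.10

*Step 1: the torus.* Let $\omega(x_*)<0$. Choose the frame and a large $L$ such that $L^{-1}\mathbb Z^d$ contains a maximizer of $\widehat\omega$ and $\varpi(0)>0>\varpi(x_*)$. This is possible because $\varpi\to\omega$ pointwise as $L\to\infty$.

The operator $A=\mu_sW-\alpha$ is self-adjoint and nonpositive on $L^2(\mathbb T)$, and $0$ is an isolated eigenvalue of finite multiplicity. Let $\Pi$ be the orthogonal projection onto $\ker A$. The Fourier series of $\varpi$ gives
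$$(\Pi\varpi)(0)=mL^{-d}\dim\ker A>0.$$

*Step 2: a loop with one inhibitory link.* Choose points $x_1=0,x_2,\dots,x_{N-1}=x_*$ with steps so small that $\varpi(x_{j+1}-x_j)>0$, and put $x_N=0$. Then
$$\gamma:=\prod_{j<N}\varpi(x_{j+1}-x_j)<0.$$
On $C(\mathbb T)$, let $R_jh=h(x_j)\varpi(\cdot-x_j)$. We have

$$
R_N\cdots R_1h=\gamma\,h(0)\,\varpi,\qquad e^{\tau R_j}=\mathrm{Id}+c_\tau R_j,\qquad c_\tau=\frac{e^{\tau\varpi(0)}-1}{\varpi(0)}.
$$

As $\tau\to\infty$, the restriction of $c_\tau^{-N}\Pi e^{\tau R_N}\cdots e^{\tau R_1}$ to $\ker A$ therefore tends to a rank-one operator with the negative eigenvalue $\gamma(\Pi\varpi)(0)$. We can thus fix $\tau,\kappa>0$ such that

$$
\det\nolimits_{\ker A}(\mathrm{Id}+\kappa\Pi P)<0 \tag{A.4}
$$

for $P=e^{\tau R_N}\cdots e^{\tau R_1}$.

Let $d_j$ be strictly positive continuous probability densities concentrating at $x_j$. Then $Wd_j\to R_j$ strongly on $C(\mathbb T)$, with norms at most $\|\varpi\|_\infty$. Hence we can fix the $d_j$ so that (A.4) holds for $P=e^{\tau Wd_N}\cdots e^{\tau Wd_1}$. From now on, $P$ is this operator.

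*Step 3: the gain.* Choose $\varepsilon_j>0$ with $1\ge\varepsilon_1d_1\ge\dots\ge\varepsilon_Nd_N$. Define $D$ successively by

- $D=1$ for a time $t_0$;
- $D=\varepsilon_jd_j$ for a time $\tau/(\mu_s\varepsilon_j)$, for $j=1,\dots,N$, with total duration $t_*$;
- $D=0$ for a time $t_1$.

This gain is non-increasing. The endpoint operator of Lemma B.1, for $C(t)=\mu_sWD(t)$, is

$$
E=e^{-\alpha t_1}\Big(e^{-\alpha t_*}P\int_0^{t_0}e^{sA}ds+F\Big)+\phi(t_1)\,\mathrm{Id},
$$

where $F$ does not depend on $t_0$ or $t_1$. Let $t_0,t_1\to\infty$ with $\alpha t_0e^{-\alpha(t_*+t_1)}=\kappa$. Since $t_0^{-1}\int_0^{t_0}e^{sA}ds\to\Pi$ in norm, we get $E/\phi(T)\to\mathrm{Id}+\kappa P\Pi$ in norm. By (A.4), this limit is invertible with index $-1$. Lemma B.1 shows that $D$ is reversing for large $t_0$. ∎

### A.5. Proof of Proposition 2.11

*Step 1: the grating.* The range of $\widehat\omega$ contains $(0,m]$. Under either hypothesis, there is $\beta\in[\alpha/\mu,m]$ with $\beta\neq\widehat\omega(0)$. Let $\xi_0$ have maximal norm in the compact set $\{\widehat\omega=\beta\}$. Then $\widehat\omega(j\xi_0)\neq\beta$ for every integer $j\neq\pm1$.

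Put $C_0=\mu\theta_0W=(\alpha/\beta)W$ and $A=C_0-\alpha$. The kernel of $A$ is $\mathcal E$, and its other eigenvalues are bounded away from zero. They may have either sign. Let $\Pi$ be the orthogonal projection onto $\mathcal E$.

*Step 2: reduction to a plane.* For a piecewise continuous $v:[0,1]\to C(\mathbb T)$, let $E(v)$ be the map $J\mapsto k(1)$ on $\mathcal E$, where

$$
k'=-\Pi(vk)+J,\qquad k(0)=0. \tag{A.5}
$$

We show that (2.6) is reversing for large $T$ if $v_T\to v$ uniformly and $\det E(v)<0$.

The operator $\int_0^Te^{sA}ds$ is positive definite. By Lemma B.1, $\mathrm{Id}-\mathcal BC_0$ is therefore invertible with index $1$. In the variable $s=t/T$,

$$
\mathrm{Id}-\mu\mathcal BWD_T=(\mathrm{Id}-\mathcal BC_0)\big(\mathrm{Id}+\beta^{-1}G_TWv_T\big),\qquad G_T=T^{-1}(\mathrm{Id}-\mathcal BC_0)^{-1}\mathcal B.
$$

The function $h=G_Tg$ solves $h'=TAh+g-c$ with $h(0)=h(1)=0$. On an eigenspace of $A$ with eigenvalue $\lambda$, the operator $G_T$ is thus the scalar operator $\mathcal B$ on $[0,1]$ with decay rate $\nu=-T\lambda$.

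For $\nu>0$, the Cauchy–Schwarz inequality gives $\|Vg\|_\infty\le(2\nu)^{-1/2}\|g\|_2$. The scalar operator therefore has norm at most $(2/|\nu|)^{1/2}$ on $L^2(0,1)$. Time reversal gives the same bound for $\nu<0$. Hence $G_T\to\mathcal B^0\Pi$ in norm, where $\mathcal B^0$ corresponds to $\nu=0$.

Since $\Pi W=\beta\Pi$, the second factor tends to $\mathrm{Id}+\mathcal B^0\Pi v$. By property (c) and Lemma B.1, this limit is invertible with index $\operatorname{sgn}\det E(v)=-1$.

*Step 3: two planar examples.* If $v$ is defined on $[0,S]$, replacing it by $Sv(S\,\cdot)$ on $[0,1]$ divides the endpoint matrix of (A.5) by $S$. We may therefore work on any time interval.

For $j=0,1,2$, let $w_j=\cos(y-j\pi/3)$, and let $p_j$ be the orthogonal projection of $\mathcal E$ onto $\sin(y-j\pi/3)$. On $\mathcal E$,
$$S_j:=\Pi w_j^2=\tfrac34\mathrm{Id}-\tfrac12p_j.$$
Thus $P=e^{-\tau S_2}e^{-\tau S_1}e^{-\tau S_0}$ satisfies $e^{3\tau/4}P\to p_2p_1p_0$ as $\tau\to\infty$. The limit has rank one and trace $\cos^2(\pi/3)\cos(2\pi/3)=-1/8$. We can therefore fix $\tau,\kappa>0$ with $\det(\mathrm{Id}+\kappa P)<0$.

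For the first example, let $w=0$ for a time $\kappa t_1$, then $w=w_0,w_1,w_2$ for a time $\tau$ each, then $w=0$ for a time $t_1$. The endpoint matrix for $v=w^2$ is $t_1(\mathrm{Id}+\kappa P)+O(1)$, whose determinant is negative for large $t_1$. Rescaling and then mollifying $w$ in time preserves this sign.

For the second, let $v^\uparrow=0$ for a time $t_0$, then $v^\uparrow=j+w_j^2$ for a time $\tau$ for $j=0,1,2$, then $v^\uparrow=3$ for a time $t_1$. This function is non-decreasing in time. Its endpoint matrix is

$$
e^{-3t_1}\big(t_0e^{-3\tau}P+O(1)\big)+\tfrac13(1-e^{-3t_1})\,\mathrm{Id}.
$$

With $3t_0e^{-3(t_1+\tau)}=\kappa$ and $t_1\to\infty$, it tends to $\frac13(\mathrm{Id}+\kappa P)$. Its determinant is thus eventually negative. ∎

### A.6. Proof of Theorem 2.5

For item 1, take $v_T=v^\uparrow$ in Proposition 2.11. For item 2, use Proposition 2.10 at $\mu=\mu_s$. In both cases we obtain a non-increasing reversing gain with values in $[0,1]$. By Lemma B.2, it is a weak-$*$ limit of gains of trajectories starting at $0$. Proposition 2.9 gives the metamers and their persistence in $\mu$ and $f$. ∎

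### A.7. Proof of Theorem 2.6

Take $\mu>\mu_s$ for item 1 and $\mu=\mu_s$ for item 2. Let $\xi_0,\theta_0,w$ be given by Proposition 2.11. With $\gamma=-f'''(s_0)/2>0$, we have $f'(s_0+s)=1-\gamma s^2+o(s^2)$. For large $T$, define $\delta>0$ by $\alpha\gamma\delta^2T=1$, and put

$$
z=s_0+\delta\,w(t/T),\qquad u=\theta_0\Big(z+\frac{\dot z}{\alpha}\Big),\qquad\theta=\theta_0(1-\delta^{5/2}).
$$

Since $\mu\theta_0W=\alpha$ on $\mathcal E$, the function $\dot z+\alpha z-\mu Wu$ is constant. Uniformly on $Q$,

$$
\theta f'(z)=\theta_0\Big(1-\frac{w(t/T)^2+o(1)}{\alpha T}\Big),
$$

so $\theta f'(z)$ is reversing for large $T$. Finally, $g=u-\theta f(z)$ satisfies

$$
\partial_tg=(\theta_0-\theta f'(z))\,\dot z+\theta_0\ddot z/\alpha=O(\delta^3/T).
$$

Hence $\int_0^T|\partial_tg|\,dt=O(\delta^3)$, whereas $1-\theta\ge\delta^{5/2}$. For large $T$, Lemma B.3 shows that $\theta f'(z)$ is a weak-$*$ limit of gains of trajectories.

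Proposition 2.9 now gives metamers. It also allows us to smooth the initial state and to vary $\mu$ slightly. ∎

## Appendix B. The index and the gains generated by the dynamics

Let $K$ be a compact linear operator on a real Banach space, with $\mathrm{Id}-K$ invertible. The *index* of $\mathrm{Id}-K$ is $(-1)^\nu$, where $\nu$ is the total algebraic multiplicity of the real eigenvalues of $K$ greater than $1$. We use the following standard facts; see [4, Chapter 2] for the degree theory.

- **(a)** The index is multiplicative and locally constant in operator norm. In finite dimension, it is the sign of the determinant.
- **(b)** Let a compact continuous map $\mathcal K$ be Fréchet differentiable at a fixed point, with derivative $K$ as above. Then $\mathrm{Id}-\mathcal K$ has degree equal to the index of $\mathrm{Id}-K$ on small balls around that point.
- **(c)** If one of the bounded operators $K_1,K_2$ is compact, then $\mathrm{Id}-K_1K_2$ and $\mathrm{Id}-K_2K_1$ are invertible together and have the same index. Indeed, the two products have the same nonzero eigenvalues, with multiplicities.

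**Lemma B.1.** *Let $\alpha\ge0$, and let $C(t)$, $t\in[0,T]$, be a piecewise norm-continuous family of compact operators on a real Hilbert space $H$. Define $EJ=h(T)$, where $\dot h=-\alpha h+C(t)h+J$ and $h(0)=0$. Then $\mathrm{Id}-\mathcal BC$ on $L^2(0,T;H)$ and $E/\phi(T)$ on $H$ are compact perturbations of the identity. They are invertible together and have the same index.*

*Proof.* The operators $VC$ and $K_2:h\mapsto[Ch]$ are compact, as one sees by approximating $C$ uniformly by step functions of finite rank. By Gronwall's lemma, $VC$ has no nonzero eigenvalue, so $\mathrm{Id}-VC$ is invertible with index $1$. Put $K_1J=(\mathrm{Id}-VC)^{-1}(\phi J)$, which is the solution $h$ in the statement. Then

$$
\mathrm{Id}-\mathcal BC=(\mathrm{Id}-VC)(\mathrm{Id}+K_1K_2),\qquad \mathrm{Id}+K_2K_1=E/\phi(T).
$$

Properties (a) and (c) conclude the proof. ∎

The last two lemmas realize prescribed gains along true trajectories. In the first, each neuron saturates at a time set by its input.

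**Lemma B.2.** *Let $f=\operatorname{sat}$, and let $D:Q\to[0,1]$ be measurable and non-increasing in time. There are inputs $I_n\in L^\infty(\mathbb T)$ whose trajectories $a_n$ from $0$ satisfy $|a_n|\neq1$ almost everywhere and $f'(a_n)\to D$ weak-$*$.*

*Proof.* Divide each side of $\mathbb T$ into $n>1/T$ equal parts. On each resulting cell, let $\bar D(t)$ be the mean of $D(t,\cdot)$, and let $\sigma\in(-1,1)$ be the affinely rescaled first coordinate. Put

$$
\tau=\max\Big(\frac1n,\ \big|\{t:\bar D(t)>|\sigma|\}\big|\Big),\qquad I_n=\frac{\operatorname{sgn}\sigma}{\phi(\tau)},\qquad b_n(t)=\phi(t)I_n.
$$

Then $f'(b_n)=\mathbf 1_{t<\tau}$ almost everywhere. Since $\bar D$ is non-increasing, this function has cell mean $\bar D(t)$ for almost every $t>1/n$. Hence $f'(b_n)\to D$ weak-$*$.

Since $f$ is odd, $f(b_n(t))$ has mean zero on each cell. Uniform continuity of $\varpi$ then gives $Wf(b_n)\to0$ uniformly on $Q$. The difference $r_n=a_n-b_n$ solves
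$$\dot r_n+\alpha r_n=\mu Wf(b_n+r_n),\qquad r_n(0)=0.$$
By Gronwall's lemma, $r_n$ and $\dot r_n$ tend to zero uniformly.

We have $|\dot b_n|\ge c:=e^{-\alpha T}/\phi(T)$. For large $n$, the function $a_n$ is therefore strictly monotone in time at almost every point, so $|a_n|\neq1$ almost everywhere. At each such point, $f'(a_n)$ and $f'(b_n)$ differ during a time of at most $2\|r_n\|_\infty/c$. The conclusion follows. ∎

In the second lemma, a fraction $1-\theta$ of the neurons act as timers. Each switches quickly between the two saturation levels at a preset time. Together they supply a time-dependent drive while contributing a vanishing gain.

**Lemma B.3.** *Let $f$ be a regular sigmoid with limits $f_\pm$ at $\pm\infty$, let $\mathbb T$ be a circle, and let $\theta\in(0,1)$. Let $z,u\in C^1(Q)$ be such that $I^0:=\dot z+\alpha z-\mu Wu$ is independent of time. Assume that $g=u-\theta f(z)$ satisfies*

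$$
\max_{y\in\mathbb T}\int_0^T|\partial_tg(t,y)|\,dt<(1-\theta)(f_+-f_-).
$$

*Then there are solutions $a_n$ of (NF), with initial states and inputs in $L^\infty(\mathbb T)$, such that $f'(a_n)\to\theta f'(z)$ weak-$*$.*

*Proof.* Divide $\mathbb T$ into $n$ equal cells. On a cell with left endpoint $y_c$, let $\sigma\in(0,1)$ be the affine coordinate, and put

$$
\Lambda(t)=\theta+\frac1{f_+-f_-}\int_0^t|\partial_tg(s,y_c)|\,ds<1.
$$

Assign a sign $\epsilon$ and a time $\tau$ to each point of the cell.

- If $\sigma\le\theta$, set $\epsilon=0$ and $\tau=T+1$.
- If $\theta<\sigma\le\Lambda(T)$, set $\tau=\min\{t:\Lambda(t)\ge\sigma\}$. Set $\epsilon=1$ if $\partial_tg(\tau,y_c)\ge0$, and $\epsilon=-1$ otherwise.
- If $\sigma>\Lambda(T)$, set $\epsilon=1$ and $\tau=T+1$.

The substitution $\sigma=\Lambda(s)$ gives, for $t\in[0,T]$,

$$
(f_+-f_-)\int_0^1\epsilon\,\mathbf 1_{\tau\le t}\,d\sigma=g(t,y_c)-g(0,y_c). \tag{B.1}
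$$

Let $b_n=n\epsilon(1-e^{-\alpha(t-\tau)})$, so that $\dot b_n+\alpha b_n=\alpha n\epsilon$. Let $\chi_n=\mathbf 1_{\epsilon=0}$, and let $c_n$ equal $f_-$, $0$, $f_+$ where $\epsilon$ equals $1$, $0$, $-1$ respectively.

For any $\eta>0$, we have $|b_n|\ge n(1-e^{-\alpha\eta})$ wherever $\epsilon\neq0$ and $|t-\tau|\ge\eta$. Consequently,

$$
f(z+b_n)=\chi_nf(z)+c_n+(f_+-f_-)\,\epsilon\,\mathbf 1_{\tau\le t}+o(1)\quad\text{in }L^1(Q).
$$

Since $\chi_n\to\theta$ weak-$*$, identity (B.1) shows that the bounded sequence
$$e_n:=f(z+b_n)-u-c_n+g(0,\cdot)$$
tends to zero weak-$*$. By compactness, $VWe_n\to0$ uniformly.

Let $a_n$ start at $z(0)+b_n(0)$ with the constant-in-time input
$$I_n=I^0+\alpha n\epsilon-\mu W\big(c_n-g(0,\cdot)\big).$$
Then $r_n=a_n-z-b_n$ satisfies

$$
r_n=\mu VW\big(f(z+b_n+r_n)-f(z+b_n)\big)+\mu VWe_n.
$$

Gronwall's lemma gives $r_n\to0$ uniformly.

The function $f'$ is integrable and uniformly continuous, so it vanishes at infinity. Hence $f'(a_n)-\chi_nf'(z)\to0$ in $L^1(Q)$, and the conclusion follows. ∎
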